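# Learning the Causal Graph of Markov Time Series without Faithfulness or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study recovery of the directed graph that governs a $p$-dimensional discrete Markov time series. For general update rules, earlier alternatives to exhaustive search rely on a faithfulness condition, and their sample bounds rely on mixing. We remove both requirements for strictly positive kernels of bounded degree. From any initial state, the graph can be learned from $O(\log p)$ consecutive samples in time $O(p^{2+\lfloor C\mu\rfloor}\log p)$. Here $\mu$ measures the expected number of components of a Markov blanket that change value in one step. The constant $C$ depends only on the alphabet size and on a bound on ratios of transition probabilities. In particular, the time is nearly quadratic once $\mu$ is below a threshold independent of the degree and the edge strengths. We also show that the exponent must grow linearly in $\mu$ if sparse parity with noise is as hard as conjectured.

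## I. INTRODUCTION

Consider $p$ discrete time series that are updated in parallel, each according to its own last value and the last values of its parents in an unknown directed graph. The task is to find the graph from one trajectory. Such models are used for neural activity, gene regulation and epidemics, where the number of series may far exceed the number of observations.

Chatterjee, Rawat, Vishwanath and Sanghavi [1, Theorem V.1] gave a greedy algorithm for this task. It uses $O(T\log p)$ stationary samples and $O(p^4)$ steps, where $T$ is the mixing time. Besides bounds on degrees and probabilities, it requires three conditions on stationary entropies. Each parent must be individually informative (faithfulness), other ancestors must be more informative at lag two than at lag one, and correlations with distant non-ancestors must decay.

These conditions cannot all be deleted at no cost. If the parents are resampled independently at every step, a child can compute their noisy parity. All known algorithms then need time $p^{\Omega(\eta)}$, where $\eta$ is the in-degree. In that example, however, half of the parents change at every step.

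We show that the number of changes per step determines the exponent. Our guarantee needs none of the three entropy conditions, no stationarity and no bound on mixing. It allows arbitrary interactions among parents, dependence of a node on its own past, and cycles of any length. The main step is to prove that a form of faithfulness holds automatically on windows of twelve consecutive observations.

Sec. I-A reviews earlier work. Secs. II and III introduce the model and our statistics, and Sec. IV gives the algorithm. The results are stated in Sec. V. We prove the lower bound in Sec. VI and the upper bound in Sec. VII.

### A. Related Work

Quinn, Kiyavash and Coleman [2] recover general causal graphs of bounded in-degree by searching over parent sets. They also give an adaptive method under faithfulness. Bagewadi and Chatterjee [3] adapt the greedy method of Ray, Sanghavi and Shakkottai [4] to a linear influence model with memory. They dispense with the ancestor and correlation decay conditions of [1], but keep a faithfulness condition and a spectral condition that ensures mixing. Our greedy loop adds small sets of nodes, is controlled by an entropy potential, and is followed by pruning. This scheme comes from [4], Bresler [5], and Hamilton, Koehler and Moitra [6].

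Mixing has been avoided for particular dynamics, such as the Glauber dynamics of Ising [7], [8] and Gaussian [9] models. The work closest in spirit to ours is by Gaitonde, Moitra and Mossel. They learn higher-order Markov random fields in time $O(p^2\log p)$ from Glauber dynamics with observed update attempts [10], and Ising models from state changes alone [11]. We borrow their idea of estimating a squared local effect by multiplying two nearby measurements. That temporal correlation helps in learning parities was known earlier for random walks on the hypercube [12].

The chains in [10], [11] are reversible and update one site at a time. The analysis shortens the observation window until interference from other nodes is smaller than the signal. Here the time step is fixed, reversibility is absent, and many neighbors may change in every step. We therefore bound the interference in proportion to the signal that remains to be found, and cancel it by truncated inclusion–exclusion, as in Brun's sieve.

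## II. PROBLEM SETTING

Let $\mathcal V$ be a set of $p\ge2$ nodes and $\mathcal X$ an alphabet of size $q\ge2$. The process $X^t\in\mathcal X^{\mathcal V}$ is a Markov chain with kernel

$$P(x,x')=\prod_{v\in\mathcal V}P_v(x'_v\mid x).\tag{1}$$

The parents $\mathrm{pa}(v)$ are the coordinates other than $v$ on which $P_v(\cdot\mid x)$ depends, and $\mathrm{ch}(v)$ is the set of children. The *Markov blanket* $M_i$ consists of the parents of $i$, its children and their parents, with $i$ itself excluded. If every node has at most $\eta$ neighbors, then $|M_i|\le\eta^2$.

We observe $X^0,\dots,X^{n+11}$, with $X^0$ arbitrary, and must output all parent sets. Real arithmetic and biased coin tosses have unit cost. Entropies are in nats.

## III. PRELIMINARIES

Let $\mathbb P_\nu$ be the law of the chain with $X^0\sim\nu$. The *window* of node $v$ is $Z_v=(X_v^0,\dots,X_v^{11})$. A node is *still* if its window is constant, and otherwise it *moves*. Hats denote quantities computed from the empirical law $\hat{\mathbb P}$ of $(X^t,\dots,X^{t+11})$, $1\le t\le n$. For $A\subseteq\mathcal V\setminus\{i\}$, put

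$$\Phi_i(A)=H(X_i^1\mid X_i^0,X_A^0)+H(Z_i\mid Z_A),\qquad J_i(j\mid A)=I(X_i^1;X_j^0\mid X_i^0,X_A^0).$$

The first term of $\Phi_i$ is the directed conditional entropy used in [1]. Both terms are nonincreasing in $A$, and $0\le\Phi_i\le13\ln q$.

We use the following bound of Alhejji and Smith [13]. If two laws of a finitely supported pair $(Y,W)$ are within total variation $\xi\le1-1/|\mathcal Y|$, their values of $H(Y\mid W)$ differ by at most

$$\xi\ln(|\mathcal Y|-1)+h_2(\xi),\tag{2}$$

where $\mathcal Y$ is the alphabet of $Y$ and $h_2$ is the binary entropy.

Our main statistic records whether a change occurs early or late. Fix $i$ and symbols $a\ne b$. Let $\Pi$ be the event

$$Z_i=(a,*,b,\;a,*,b,\;a,*,b,\;a,*,b),$$

where each star is $a$ or $b$. Each of these sixteen paths has seven changes. Let $s_r$ indicate that the $r$th star is $b$, and define

$$D=D_{ab}=\mathbf 1_\Pi\,(s_2-s_1)(s_4-s_3).$$

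Suppose the kernel is positive. For $x,x',x''\in\mathcal X^{M_i}$, define

$$\theta(x,x',x'')=\ln\frac{P_i(b\mid a,x)}{P_i(a\mid a,x)}+\ln\frac{P_i(b\mid b,x')}{P_i(b\mid a,x')}+\sum_{k\in\mathrm{ch}(i)}\ln\frac{P_k(x''_k\mid b,x')}{P_k(x''_k\mid a,x')},\tag{3}$$

where the first conditioning symbol is the value of node $i$.

A star enters the probability of a window only through the two adjacent transitions, and different stars use different transitions. Hence, given $\Pi$ and the windows of all other nodes, the $s_r$ are independent, with log-odds

$$\theta_r=\theta(X_{M_i}^{3r-3},X_{M_i}^{3r-2},X_{M_i}^{3r-1}).$$

With $\sigma(t)=1/(1+e^{-t})$, it follows that

$$\mathbb E[D\psi]=\mathbb E[\bar D\psi],\qquad \bar D=\mathbf 1_\Pi\,(\sigma(\theta_2)-\sigma(\theta_1))(\sigma(\theta_4)-\sigma(\theta_3)),\tag{4}$$

for every function $\psi$ of $Z_{\mathcal V\setminus\{i\}}$.

A *probe* is a nonconstant path of the form

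$$e=(u,u,u,\;y_1,y_2,y_3,\;u,u,u,\;y_1,y_2,y_3).$$

There are fewer than $q^4$ probes. Let $c(e)\in\{1,\dots,11\}$ be the number of changes in $e$.

## IV. ALGORITHM

*Idea:* If the blanket of $i$ is still, then $\bar D=0$. If one blanket node follows a probe while the others are still, then $\bar D$ is a square, so contributions from different states cannot cancel. We cannot test whether an unknown blanket is still, but we can approximate that test by statistics involving few nodes.

For each $i$, the algorithm builds a set $A$ by one of two searches and then prunes it.

- **Greedy:** Add sets of at most $\ell$ nodes while $\hat\Phi_i$ decreases appreciably.
- **Probing:** This faster search is used for slowly varying processes. With $\hat\rho_j=\max\{\lambda,\hat{\mathbb P}(X_j^1\ne X_j^0)\}$, repeatedly add a node that maximizes
$$\mathrm{score}(j)=\max_{a\ne b,\;e}\ \hat\rho_j^{-c(e)}\,\hat{\mathbb E}\big[D_{ab}\mathbf 1\{A\text{ is still},\ Z_j=e\}\big].$$
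- **Pruning:** Keep the nodes that are informative about the next value of $i$ given the rest of $A$.

```
1: A ← ∅
2: Run one of the following.
     Greedy:  while some S ⊆ V∖(A∪{i}) with |S| ≤ ℓ has
              Φ̂_i(A) − Φ̂_i(A∪S) > τ/2, set A ← A∪S.
     Probing: min(B, p−1) times, add to A a node
              j ∉ A∪{i} of largest score.
3: Pruning: output { j ∈ A : Ĵ_i(j | A∖{j}) > τ/2 }.
```

Fig. 1: The algorithm for node $i$. The bounds $B,\lambda$ are defined in Sec. V, and $\ell,\tau$ are chosen in Sec. VII.

## V. MAIN RESULTS

### A. Assumptions

*Assumption A1:* There are speeds $\rho_v\in[\kappa\lambda,1]$, with $\kappa\ge1$ and $\lambda>0$, such that for all $v$, $x$ and $b\ne x_v$,

$$\rho_v/\kappa\le P_v(b\mid x)\le\rho_v,\qquad P_v(x_v\mid x)\ge1/\kappa.$$

Moreover, $|M_i|\le B$ and $\sum_{v\in M_i\cup\{i\}}\rho_v\le\mu$ for every $i$, where $B\ge1$.

*Assumption A2:* For each $j\in\mathrm{pa}(i)$, there are states $x,\tilde x$ differing only at $j$ and a symbol $b$ with $|P_i(b\mid x)-P_i(b\mid\tilde x)|\ge\Delta$, where $\Delta\in(0,1]$.

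Every bounded-degree kernel with all $P_v\ge\lambda$ satisfies A1, for instance with $\rho_v=1$ and $\kappa=1/\lambda$. The speeds allow a finer description: the expected number of changes per step in a set of nodes lies between $1/\kappa$ and $q$ times its total speed. Assumption A2 gives a lower bound on the strength of an edge. The algorithm is given $\kappa,\lambda,B,\mu,\Delta$, but not the speeds.

For comparison with earlier work, we also consider an alternative to A1 and A2.

*Assumption A3:* From every state, the chain is within total variation $0.1$ of its stationary law $\pi$ after $T$ steps. Under $\mathbb P_\pi$, we have $J_i(j\mid A)\ge2\epsilon>0$ whenever $j\in\mathrm{pa}(i)$ and $A\subseteq\mathcal V\setminus\{i,j\}$.

The hypotheses of [1] imply A3. Indeed, take the conditioning set in their Assumption 3 to be $\mathrm{pa}(i)$. The two entropies compared there are then equal, so that assumption, as stated, allows no non-parent ancestors. Their Assumption 2 then covers every conditioning set in A3.

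### B. Theoretical Guarantees

**Theorem V.1.** *Let $\delta\in(0,1)$, and let the initial state be arbitrary.*

*(a) There is a constant $C=C(q,\kappa)$ such that, under A1 and A2, the algorithm recovers the causal graph with probability at least $1-\delta$ whenever*

$$n\ge n_0+(\lambda^B\Delta)^{-C}\ln(p/\delta).$$

*Its running time is*

$$O\big(p^{\,2+\lfloor C\mu\rfloor}\,n\big).$$

*The number $n_0$ and the implied constant depend only on $q,\kappa,B,\lambda,\Delta$. If $C\mu<1$, one may take $n_0=0$.*

*(b) Under A3 alone, the algorithm recovers the graph with probability at least $1-\delta$ from $n=O(T\ln(p/\delta))$ samples in time $O(p^2n)$, with constants depending only on $q,\epsilon$.*

Part (a) is the new guarantee. The degree and the edge strength affect its constants, but the exponent of $p$ depends only on $\mu,q,\kappa$. Part (b) is essentially the argument of [3], [4]. We include it to show that the same algorithm covers every process covered by [1], with the same order of samples in $T$ and $p$.

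The exponent in (a) has the right order. In *$r$-sparse parity with noise*, one receives independent examples $(\omega,y)$, where $\omega$ is uniform in $\{\pm1\}^d$, $y\in\{\pm1\}$, and $\mathbb E[y\mid\omega]=\frac12\prod_{l\in S}\omega_l$. The goal is to find the set $S$ of size $r$. This is conjectured to require time $d^{\Omega(r)}$; see [10], [14].

**Theorem V.2.** *Fix $\rho\in(0,1/2]$ and $r\ge1$, and put $m=\lceil2\pi/\rho\rceil$. There are $B,\lambda,\Delta$, depending only on $\rho,r$, with the following property. Suppose an algorithm uses $n$ samples and time $t$ to recover, with probability at least $1-\delta$, the graph of every binary process on $p=md+1$ nodes that satisfies A1 and A2 with $\kappa=2$, $\rho_v=\rho$ and $\mu=8r$. Then $r$-sparse parity with noise in dimension $d$ can be solved with that probability in time $t+O(pn)$.*

Under the conjecture, the optimal exponent for $q=\kappa=2$ is therefore $\Theta(1+\mu)$. The lower bound holds however slowly each individual component varies.

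**Remark V.3.** Part (a) needs a strictly positive kernel. Its constants are large, and we do not claim optimal dependence on $q,\kappa,B,\lambda$ or $\Delta$. If $C\mu$ exceeds the in-degree, exhaustive search has the smaller exponent.

## VI. A HARD FAMILY OF PROCESSES

We prove Theorem V.2 by building a block of slow bits with an observable whose next value has mean zero from every state.

For $x\in\{0,1\}^m$, let $g(x)=\cos(\pi|x|/2)$, where $|x|$ counts the ones. From a state with $k$ ones, flip each zero with probability $u$ and each one with probability $v$, independently. With $\mathrm i=\sqrt{-1}$, the new state $X'$ satisfies

$$\mathbb E\,\mathrm i^{|X'|}=\mathrm i^k(1-u+\mathrm iu)^{m-k}(1-v-\mathrm iv)^k.$$

This number has argument $k\pi/2+(m-k)\vartheta(u)-k\vartheta(v)$, where $\vartheta(u)=\arctan\frac{u}{1-u}$ and $\vartheta'\ge1$. As $(u,v)$ moves along the segment from $(\rho/2,\rho)$ to $(\rho,\rho/2)$, the argument increases by at least $m\rho/2\ge\pi$. The real part thus vanishes at some point $(u_k,v_k)$. These choices define a product kernel $P_\circ$ with flip probabilities in $[\rho/2,\rho]$ and $P_\circ g=0$.

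Take $d$ independent blocks $X_{(1)},\dots,X_{(d)}$ with this kernel. Add a node $Y$ that flips between times $t$ and $t+1$ with probability

$$\frac\rho4\Big(3+\frac12\prod_{l\in S}g(X_{(l)}^t)\Big).\tag{5}$$

The parents of $Y$ are exactly the nodes of the blocks in $S$. Indeed, changing one of these nodes in the all-zero state changes (5) by $\rho/8$. Assumption A1 holds with $\kappa=2$, $B=rm$ and $\lambda=\rho/2$, and $\rho(rm+1)\le8r$. Since $P_\circ$ is a fixed finite kernel, A2 holds with some $\Delta(\rho)>0$.

We now simulate this process from parity examples, without knowing $S$. At time $t$, take a fresh example $(\omega^t,y^t)$ and draw the blocks independently, block $l$ from

$$x\mapsto P_\circ(X_{(l)}^{t-1},x)\,(1+\omega_l^tg(x)).$$

This is a probability law because $|g|\le1$ and $P_\circ g=0$. Averaging over $\omega^t$ gives independent $P_\circ$ transitions. Given the simulated history through time $t$, the $\omega_l^t$ are independent with means $g(X_{(l)}^t)$.

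Flip $Y$ between $t$ and $t+1$ with probability $\rho(3+y^t)/4$. Given that history, this flip has probability (5) and is independent of the next block transitions. Starting from the all-zero state, where (5) is known, the simulation is exact and costs $O(p)$ per step. The parents of $Y$ reveal $S$. ∎

## VII. PROOF OF THEOREM V.1

We first show that the data resemble windows drawn from a suitable initial law. We then bound the statistic $\bar D$ under such a law, show that both searches find all parents, and analyze pruning.

### A. Estimation

For an integer $s\ge1$, define the random law

$$\nu_s=\frac1n\sum_{t=1}^n\mathrm{Law}\big(X^t\mid X^{\max(t-s,0)}\big).$$

**Lemma VII.1.** *Let $E$ be an event concerning $X^0,\dots,X^r$, and let $n\ge r+s$. Except with probability $2e^{-\xi^2n/(r+s)}$, the frequency of $E$ among $(X^t,\dots,X^{t+r})$, $1\le t\le n$, is within $\xi$ of $\mathbb P_{\nu_s}(E)$.*

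*Proof:* Let $Y_t$ be the $t$th indicator minus its conditional mean given the history through time $\max(t-s,0)$. The deviation is $\frac1n\sum_tY_t$. Put $k=r+s$. Within each residue class modulo $k$, the $Y_t$ are martingale differences with conditional range at most one, and there are at most $2n/k$ of them. Jensen's inequality over the classes and Hoeffding's lemma give $\mathbb E\exp(u\sum_tY_t)\le\exp(u^2kn/4)$. Apply Markov's inequality with $u=\pm2\xi/k$. ∎

There are at most $p^d2^{q^{12d}}$ events concerning the windows of at most $d$ nodes. So if

$$n\ge(s+11)\,\xi^{-2}\big(q^{12d}+d\ln p+\ln(4/\delta)\big),\tag{6}$$

then, with probability at least $1-\delta/2$, the laws $\hat{\mathbb P}$ and $\mathbb P_{\nu_s}$ are within total variation $\xi$ on every such set of windows.

From now until the proof of part (b), assume A1 and A2. All $P_v$ are at least $\lambda$, so $\lambda\le1/q\le1/2$. We have $\mu\ge\lambda$ and may assume $\mu\le B+1$. Since $\ln t\ge-(1-t)/t$,

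$$P_v(x_v\mid x)\ge e^{-q\kappa\rho_v}.\tag{7}$$

Set

$$z=\max\{2,1/\mu\},\qquad w=176qz,\qquad L=\lceil\kappa w\rceil.$$

Then $z\mu\le1+2\mu$ and $z\le1/\lambda$. The letter $K$ denotes a quantity $e^{c(1+\mu)}$, where $c$ depends only on $q,\kappa$ and may increase from line to line.

Call a law $\nu$ on $\mathcal X^{\mathcal V}$ *regular* if:

1. it is a mixture of product laws whose one-node probabilities are all at least $\lambda$;
2. for each $i$, the marginals on $M_i\cup\{i\}$ satisfy $\nu P^L\le2\nu$ pointwise.

The law $\nu_1$ always has the first property. For the second, apply Lemma VII.1 with $\xi=\lambda^{B+1}/3$ to each configuration of $M_i\cup\{i\}$ at time $0$ and at time $L$, continuing the chain beyond the data if necessary. The two frequencies differ by at most $L/n$. If $L/n\le\xi$, the marginals of $\nu_1P^L$ and $\nu_1$ therefore differ by at most $\lambda^{B+1}$, which is a lower bound on the latter marginal. By a union bound, $\nu_1$ is regular with probability at least $1-\delta/2$ once $n\ge(\lambda^B\Delta)^{-C}\ln(p/\delta)$, for a large enough $C(q,\kappa)$.

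The remaining lemmas hold for every regular law, so they apply to the random law $\nu_1$.

### B. Bounds on the Timing Statistic

Fix a regular $\nu$ and work under $\mathbb P_\nu$. Fix $i$ and $A\subseteq\mathcal V\setminus\{i\}$, and write $M=M_i$ and $U=M\setminus A$. For $a\ne b$ and $x\in\mathcal X^M$, let $\nu_a(x)=\nu(X_i^0=a,X_M^0=x)$.

Write $x^{j\to y}$ for $x$ with coordinate $j$ set to $y$. Let $G_j(x)$ be the maximum minus the minimum of

$$\theta(x^{j\to y_1},x^{j\to y_2},x^{j\to y_3})$$

over $y_1,y_2,y_3\in\mathcal X$. It does not depend on $x_j$. The signal that remains to be found is measured by

$$\Psi=\Psi_{ab}=\rho_i^7\sum_{j\in U}\rho_j\sum_x\nu_a(x)G_j(x)^2.$$

**Lemma VII.2.** *If $\mathrm{pa}(i)\not\subseteq A$, then $\max_{a\ne b}\Psi_{ab}\ge\Psi_0:=\lambda^{B+9}\Delta^2/4$.*

*Proof:* Take $j\in\mathrm{pa}(i)\setminus A$ and the states $x,\tilde x$ from A2, and put $a=x_i$. Let $t$ be the largest absolute change, over $b$, in $\ln(P_i(b\mid\cdot)/P_i(a\mid\cdot))$ between these states. Summing the ratios over $b$ shows that $\ln P_i(a\mid\cdot)$ changes by at most $t$. Each $\ln P_i(b\mid\cdot)$, and hence each $P_i(b\mid\cdot)$, then changes by at most $2t$. So $t\ge\Delta/2$.

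For the maximizing $b$, varying only the first argument of (3) gives $G_j(x_M)\ge\Delta/2$. Finally, $\rho_i^7\rho_j\nu_a(x_M)\ge\lambda^{B+9}$. ∎

For $R\subseteq U$, let $g_R(x)$ be the maximum of $G_k(x')$ over $k\in R$ and all $x'$ that agree with $x$ outside $R$. Put $g_\emptyset=0$ and

$$\Gamma_R=\rho_i^7\prod_{v\in R}\rho_v\sum_x\nu_a(x)g_R(x)^2.$$

The next lemma controls the interference by $\Psi$ itself. This is what keeps $\Delta$ out of the exponent.

**Lemma VII.3.** *If the set of moving nodes of $M$ is $R\subseteq U$, then $|\bar D|\le4^{|R|}g_R(X_M^0)^2\,\mathbf 1_\Pi$. Moreover,*

$$\sum_{R\subseteq U}w^{|R|}\Gamma_R\le Kz\Psi.\tag{8}$$

*Proof:* Let $\alpha(x)$ be the first term of (3), and let $\gamma(x)=\theta(x,x,x)-\alpha(x)$. Then

$$\theta(x,x',x'')=\alpha(x)+\gamma(x')+\sum_{k\in M}\Big[\theta\big(x',x',(x')^{k\to x''_k}\big)-\theta(x',x',x')\Big].$$

The $k$th bracket is at most $G_k(x')$ in absolute value, and vanishes if $x''_k=x'_k$. If $\tilde x=x^{k\to y}$, then

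$$\alpha(\tilde x)-\alpha(x)=\theta(\tilde x,x,x)-\theta(x,x,x),\qquad \gamma(\tilde x)-\gamma(x)=\theta(x,\tilde x,\tilde x)-\theta(x,x,x),$$

and both differences are at most $G_k(x)$ in absolute value. Changing coordinates one at a time, starting from $x=X_M^0$, gives $|\theta_r-\theta(x,x,x)|\le3|R|g_R(x)$. The first claim follows from $\sigma'\le1/4$ and $\frac94|R|^2\le4^{|R|}$.

For (8), let $\partial(x,x')$ be the set of coordinates where $x$ and $x'$ differ. The nodes of $M\cup\{i\}$ can pass from $(a,x)$ to $(a,x')$ in $L$ steps by changing each node of $\partial(x,x')$ once and making no other change. There are $L^{|\partial(x,x')|}$ such schedules. By (7), given any initial state extending $(a,x)$, each has probability at least $e^{-q\kappa L\mu}\prod_{v\in\partial(x,x')}\rho_v/\kappa$. Regularity therefore yields

$$\sum_x\nu_a(x)\prod_{v\in\partial(x,x')}w\rho_v\le2e^{q\kappa L\mu}\,\nu_a(x').\tag{9}$$

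Since $G_k$ does not depend on coordinate $k$,

$$g_R(x)^2\le\sum_{k\in R}\ \sum_{x':\,\partial(x,x')\subseteq R\setminus\{k\}}G_k(x')^2.$$

Substitute this into the left side of (8), and sum first over $R\supseteq\{k\}\cup\partial(x,x')$. The optional members of $R$ contribute a factor at most $\prod_{v\in U}(1+w\rho_v)\le e^{w\mu}$. Summing next over $x$ by (9) gives the bound $2w\,e^{w\mu+q\kappa L\mu}\Psi\le Kz\Psi$. ∎

Let $Q$ be the event that $A\cap M$ is still, and let $N$ count the moving nodes of $U$. For $j\in U$, put $W_j=(M\cup\mathrm{ch}(j))\setminus\{i,j\}$. This set has at most $2B$ nodes and total speed at most $2\mu$. Let $N_j$ count the moving nodes of $W_j\setminus A$, and define

$$E_{je}=\{Z_j=e,\ A\cap W_j\text{ is still}\},\qquad E^\circ_{je}=E_{je}\cap\{N_j=0\}.$$

Note that $E_{je}\subseteq Q$. We write $\sum^*f_{je}$ for $\sum_{j\in U}\sum_e\rho_j^{1-c(e)}f_{je}$, where $e$ ranges over probes.

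**Lemma VII.4.** *The following bounds hold:*

$${\sum}^*\,\mathbb E[\bar D\mathbf 1_{E^\circ_{je}}]\ge\Psi/K,\tag{10}$$

$$\mathbb E[|\bar D|\mathbf 1_Q(1+z)^N]\le Kz\Psi,\tag{11}$$

$${\sum}^*\,\mathbb E[|\bar D|\mathbf 1_{E_{je}}(1+z)^{N_j}]\le K\Psi,\tag{12}$$

$$\rho_j^{-c(e)}\,\mathbb E[|\bar D|\mathbf 1_Q\mathbf 1\{Z_j=e\}]\le K\Psi\qquad\text{for }j\notin M\cup\{i\}.\tag{13}$$

*Proof:* On $\Pi\cap E^\circ_{je}$, with $x=X_M^0$, we have

$$\theta_1=\theta_3=\theta(x,x,x),\qquad\theta_2=\theta_4=\theta(x^{j\to y_1},x^{j\to y_2},x^{j\to y_3}).$$

Each is at most $3\ln\kappa+q\kappa\mu$ in absolute value. To see this, note that the first two terms of (3) together contribute at most $2\ln\kappa$, the node $j$ contributes at most $\ln\kappa$ if it is a child, and the still children are bounded by (7). Hence $\bar D\ge(\theta_2-\theta_1)^2/K$ on this event.

If $G_j(x)>0$, some probe starting at $x_j$ has $|\theta_2-\theta_1|\ge G_j(x)/2$. Given any initial state extending $(a,x)$, the event $\Pi\cap E^\circ_{je}$ for this probe has probability at least $\kappa^{-22}e^{-22q\kappa\mu}\rho_i^7\rho_j^{c(e)}$. Summing over $x$ and $j$ proves (10).

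For the upper bounds, let $S\subseteq\mathcal V\setminus\{i,j\}$. Specify the path of $i$, and the time of one change for each node of $S$. By (1) and a union bound,

$$\mathbb P(\Pi,\ Z_j=e,\ \text{all of }S\text{ move}\mid X^0)\le16\rho_i^7\,\rho_j^{c(e)}\,\mathbf 1\{X_i^0=a\}\prod_{v\in S}11q\rho_v.\tag{14}$$

The same bound holds for $S\subseteq\mathcal V\setminus\{i\}$ with the condition on $Z_j$ and the factor $\rho_j^{c(e)}$ omitted.

Split each expectation according to the moving set $R$ in $M$, and apply Lemma VII.3 and (14). The left side of (11) is at most $16\sum_R(88qz)^{|R|}\Gamma_R$. Since $\Gamma_\emptyset=0$, the left side of (13) is at most

$$16\sum_R(44q)^{|R|}\Gamma_R\le16z^{-1}\sum_Rw^{|R|}\Gamma_R.$$

Both claims follow from (8).

In (12) we have $j\in R$ and $N_j=|R|-1+N'$, where $N'$ counts the moving nodes of $W_j\setminus(A\cup M)\subseteq\mathrm{ch}(j)$. Expand $(1+z)^{N'}$ as the sum of $z^{|S|}\mathbf 1\{\text{all of }S\text{ move}\}$ over subsets $S$ of that set. By (14), this contributes a factor at most $e^{11qz\mu}$. The left side of (12) is thus at most

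$$16q^4e^{11qz\mu}\sum_R|R|\,4^{|R|}(22qz)^{|R|-1}\Gamma_R\le Kz^{-1}\sum_Rw^{|R|}\Gamma_R\le K\Psi.\qquad∎$$

### C. The Searches Find All Parents

The following lemma replaces the faithfulness assumption. Its constants do not depend on the size of $A$.

**Lemma VII.5.** *For every sufficiently large $C_1=C_1(q,\kappa)$, the following holds with $\ell=2+\lfloor C_1\mu\rfloor$ and $\tau=(\lambda^B\Delta)^{C_1}$. If $\nu$ is regular and $\mathrm{pa}(i)\not\subseteq A$, then some $S\subseteq\mathcal V\setminus(A\cup\{i\})$ with $|S|\le\ell$ has $I(Z_i;Z_S\mid Z_A)\ge\tau$.*

*Proof:* Suppose not. Choose $a,b$ with $\Psi\ge\Psi_0$, and put $h=\mathbb E[D\mid Z_A]$, $m=\ell-1$ and $\zeta=4^B\sqrt{2\tau}$. By Pinsker's and Jensen's inequalities and (4),

$$|\mathbb E[(\bar D-h)\psi]|\le\sqrt{2\tau}\tag{15}$$

whenever $|\psi|\le1$ and $\psi$ depends on $Z_A$ and the windows of at most $\ell$ further nodes other than $i$.

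*Step 1: A sieve.* Let $W$ be disjoint from $A\cup\{i\}$, with $|W|\le2B$, and let $N_W$ count its moving nodes. Let $\phi$, with $|\phi|\le1$, depend on $Z_A$ and the window of at most one further node other than $i$. The Bonferroni inequalities give

$$\Big|\mathbf 1\{N_W=0\}-\sum_{r<m}(-1)^r\binom{N_W}r\Big|\le\binom{N_W}m.$$

Each $\binom{N_W}r$ is a sum of $\binom{|W|}r$ indicators involving $r$ nodes. We can therefore apply (15) to each term of the truncated sum, multiplied by $\phi$. Applying it also to the terms of $\binom{N_W}m$, multiplied by $\mathrm{sgn}(h)|\phi|$, gives

$$\mathbb E\Big[|h\phi|\binom{N_W}m\Big]\le\mathbb E\Big[|\bar D\phi|\binom{N_W}m\Big]+\binom{|W|}m\sqrt{2\tau}.$$

Since $\binom{N_W}m\le z^{-m}(1+z)^{N_W}$ and $W$ has at most $4^B$ subsets, we obtain

$$\big|\mathbb E[(\bar D-h)\phi\mathbf 1\{N_W=0\}]\big|\le2z^{-m}\,\mathbb E[|\bar D\phi|(1+z)^{N_W}]+\zeta.\tag{16}$$

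*Step 2: $h$ is small when the blanket is still.* Take $W=U$ and $\phi=\mathrm{sgn}(h)\mathbf 1_Q$. When $M$ is still, $\bar D=0$. Thus (16) and (11) give

$$\mathbb E[|h|\mathbf 1\{M\text{ is still}\}]\le Kz^{1-m}\Psi+\zeta.\tag{17}$$

*Step 3: $h$ is small on probes.* Given an outcome in $E^\circ_{je}$, replace $Z_j$ by the constant path with the same initial value. This map is injective, preserves $X^0$ and $h$, and makes $M$ still.

Only the transition factors of $j$ and its children are affected. In the ratio of the old probability to the new one, node $j$ contributes at most $\kappa^{11}\rho_j^{c(e)}$ and node $i$ at most $\kappa^{11}$. The other children of $j$ are still, so by (7) they contribute at most $e^{11q\kappa\mu}$ in total. Hence

$$\mathbb E[|h|\mathbf 1_{E^\circ_{je}}]\le K\rho_j^{c(e)}\,\mathbb E[|h|\mathbf 1\{M\text{ is still}\}].$$

Using (17), $\sum^*\rho_j^{c(e)}\le q^4\mu$ and $z\mu\le1+2\mu$, we get

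$${\sum}^*\,\mathbb E[|h|\mathbf 1_{E^\circ_{je}}]\le Kz^{-m}\Psi+K\zeta.\tag{18}$$

*Step 4: A contradiction.* Apply (16) with $W=W_j\setminus A$ and $\phi=\mathbf 1_{E_{je}}$, and sum with $\sum^*$. Since $\sum^*1\le q^4\mu\lambda^{-11}$, the bounds (10), (12) and (18) give

$$\Psi/K\le{\sum}^*\,\mathbb E[\bar D\mathbf 1_{E^\circ_{je}}]\le Kz^{-m}\Psi+K\lambda^{-11}\zeta.$$

Thus, for some $K_0=e^{c_0(1+\mu)}$ with $c_0=c_0(q,\kappa)>0$ independent of $C_1$,

$$1\le K_0z^{-m}+K_0\lambda^{-11}\zeta/\Psi_0.\tag{19}$$

Let $\mu_1=e^{-2c_0}/3$. If $\mu\le\mu_1$, then $z^m\ge1/\mu\ge3K_0$. Otherwise $z^m\ge2^{C_1\mu}\ge3K_0$, provided $C_1\ln2\ge c_0+(c_0+\ln3)/\mu_1$. So the first term of (19) is at most $1/3$.

Since $\mu\le B+1$ and $\lambda\le1/2$, the second term is at most $(\lambda^B\Delta)^{C_1/2-c}$ for some $c=c(q,\kappa)$. It too is at most $1/3$ for large $C_1$. This contradicts (19). ∎

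**Lemma VII.6.** *There is $\mu_0=\mu_0(q,\kappa)\in(0,1/2]$ with the following property. Suppose $\mu\le\mu_0$, $\nu$ is regular, and $\hat{\mathbb P}$ is within total variation $\lambda^{11}\Psi_0/2$ of $\mathbb P_\nu$ on the windows of every set of at most $B+2$ nodes. Then Probing ends with $A\supseteq\mathrm{pa}(i)$.*

*Proof:* For $\mu\le1/2$ we have $z=1/\mu$, and Lemma VII.4 holds with a single constant $K$ depending only on $q,\kappa$. Also, $\hat\rho_j\in[\rho_j/(2\kappa),q\rho_j]$.

Suppose $A\subseteq M$ and $\mathrm{pa}(i)\not\subseteq A$. Choose $a,b$ to maximize $\Psi_{ab}$, so that $\Psi\ge\Psi_0$. After multiplication by $\rho_j^{-c(e)}\le\lambda^{-11}$, each expectation in a score has estimation error at most $\Psi$. By (4) and (13), every candidate outside $M$ has score at most $(2\kappa)^{11}(K+1)\Psi$.

For $j\in U$, the event in the score is $E_{je}$. Since $\mathbf 1\{N_j\ge1\}\le z^{-1}(1+z)^{N_j}$, the bounds (10) and (12) give

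$${\sum}^*\,\mathbb E[D\mathbf 1_{E_{je}}]\ge(1/K-K\mu)\Psi\ge\Psi/(2K)$$

when $\mu\le1/(2K^2)$. As $\sum_{j\in U}\sum_e\rho_j\le q^4\mu$, some pair $j,e$ satisfies

$$\rho_j^{-c(e)}\,\mathbb E[D\mathbf 1_{E_{je}}]\ge\Psi/(2Kq^4\mu).$$

For small enough $\mu_0$, this node has score at least $q^{-11}\big((2Kq^4\mu)^{-1}-1\big)\Psi$, which exceeds every score outside $M$. So each round adds a new member of $M$ as long as a parent is missing. Since $|M|\le\min(B,p-1)$, all parents are found. ∎

### D. Pruning and Conclusion

**Lemma VII.7.** *Let $\nu$ be regular, $A\supseteq\mathrm{pa}(i)$ and $j\in A$. Then $J_i(j\mid A\setminus\{j\})$ is zero if $j\notin\mathrm{pa}(i)$, and at least $\lambda^{B+1}\Delta^2$ otherwise.*

*Proof:* The first claim follows from (1). For a parent $j$, take $x,\tilde x$ from A2. With probability at least $\lambda^B$, the conditioning variables agree with $x$ on $(\mathrm{pa}(i)\cup\{i\})\setminus\{j\}$. Given any such values, both $x_j$ and $\tilde x_j$ have probability at least $\lambda$, because $\nu$ is a mixture of product laws with that lower bound. The corresponding laws of $X_i^1$ are at total variation distance at least $\Delta$, so their squared distances from any third law sum to at least $\Delta^2/2$. By Pinsker's inequality, the mutual information given those values is at least $\lambda\Delta^2$. ∎

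*Proof of Theorem V.1(a):* Take $\ell,\tau$ from Lemma VII.5, and put $\xi=(\tau/(200\ln q))^2$. Choose $C_1$ large enough that also $\tau\le\lambda^{B+1}\Delta^2$ and $\xi\le\lambda^{11}\Psi_0/2$. By (2) and $h_2(\xi)\le2\sqrt\xi$, a total variation error of $\xi$ changes each conditional entropy used by the algorithm by at most $\tau/10$.

If $\mu\le\mu_0$, run Probing and put $d=B+2$. Otherwise run Greedy and put $d=1+\ell(1+\lceil26\ln q/\tau\rceil)$. Greedy makes at most $26\ln q/\tau$ additions, since each lowers $\hat\Phi_i$ by more than $\tau/2$. In both cases, every statistic involves at most $d$ nodes.

For large enough $C$, the stated sample size implies (6) with $s=1$. For Greedy we take $n_0\ge12\xi^{-2}q^{12d}$. For Probing we may take $n_0=0$, because $q^{12d}\le\lambda^{-36B}$. With probability at least $1-\delta$, therefore, $\nu_1$ is regular and all the required empirical laws are within $\xi$ of $\mathbb P_{\nu_1}$.

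On this event, Probing finds all parents by Lemma VII.6. Greedy cannot stop while a parent is missing, because Lemma VII.5 supplies a set that lowers $\Phi_i$ by at least $\tau$, and hence lowers $\hat\Phi_i$ by at least $3\tau/5$. Each pruning statistic has error at most $\tau/5$, so by Lemma VII.7 the output is exactly $\mathrm{pa}(i)$ for every $i$.

Each statistic takes $O(n)$ time. Probing therefore takes $O(p^2n)$ time in total, and Greedy takes $O(p^{\ell+1}n)$. For $\mu>\mu_0$,

$$\ell+1=3+\lfloor C_1\mu\rfloor\le2+\lfloor(C_1+1/\mu_0)\mu\rfloor.$$

Taking $C\ge C_1+1/\mu_0$ proves the time bound and ensures that $C\mu<1$ implies $\mu\le\mu_0$. ∎

*Proof of Theorem V.1(b):* Run Greedy with $\ell=1$ and $\tau=\min\{2\epsilon,1\}$, and define $\xi,d$ as above. After $kT$ steps, the chain is within total variation $0.2^k$ of $\pi$ from every state. With $s=T\lceil\ln(3/\xi)\rceil$, the law $\nu_s$ is thus within $\xi/3+s/n$ of $\pi$.

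Apply (6) with $\xi/3$ in place of $\xi$. For $n=O(T\ln(p/\delta))$, all the required empirical laws are within $\xi$ of $\mathbb P_\pi$ with probability at least $1-\delta$. By A3, adding a missing parent lowers $\Phi_i$ by at least $\tau$, so Greedy finds all parents. The pruning statistic under $\mathbb P_\pi$ is at least $\tau$ for a parent by A3, and zero for a non-parent by (1). The output is correct, and the time is $O(p^2n)$. ∎
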